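\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CR}{\mathrm{CR}}
\DeclareMathOperator{\uncov}{uncov}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill\rule{2mm}{2mm}\par\medskip}

\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{fact}{Fact}[section]
\newtheorem{theorem}[fact]{Theorem}
\newtheorem{corollary}[fact]{Corollary}

\begin{document}
\title{A Short Hardness Proof for Cranial Bandeau Remodeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surgery for \emph{craniosynostosis} involves cutting a strip of bone and fitting it to a template. Drake et al.\ modeled this task as the \emph{curve reshaping problem}. They proved that it is strongly NP-hard when the pieces may be rearranged, even for cost functions that vanish precisely on perfect fits.

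We give a shorter proof of this theorem. The deformed curve is a straight line and the ideal curve is a triangle wave. The reduction has no auxiliary pieces, and its correctness comes down to one comparison of lengths. The same argument applies to the area-based cost of the original experiments, for every rational value of its stretching tolerance.

{\small\textbf{Keywords:} Curve reshaping, Strong NP-hardness, 3-Partition, Surgical planning}
\end{abstract}

\section{Introduction}

In an infant with craniosynostosis, some plates of the skull join too early and the head grows into an abnormal shape. In one corrective operation the surgeon takes out a strip of the forehead, the \emph{bandeau}, scores it at a few places and bends it onto a template. In a more extensive operation the bone is divided into separate pieces, which may be put back in a different order.

Drake et al.~\cite{drake} introduced a planar model covering both situations, the curve reshaping problem (\ref{prob:cr}). They showed that a dynamic program solves it when the order of the pieces is kept, and that it is strongly NP-hard when the order may change. Our purpose is to simplify the proof of the hardness theorem.

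\subsection{Related Work}

The proof in \cite[Theorem 5.2]{drake} is a reduction from 3-Partition. Its ideal curve has $m$ flat buckets with $m-1$ tall peaks between them. Its deformed curve has a flat piece for each of the $3m$ numbers, followed by $2(m-1)$ auxiliary pieces whose job is to cover the peaks. We keep several ideas from that proof: the choice of 3-Partition, the encoding of numbers as straight pieces and of bins as straight stretches of the ideal curve, and a number of cuts that forces every cut to be made.

Two later theses continue this line of work. Drygala~\cite{drygala} proves NP-hardness for a simplified formulation of cranial vault remodeling and tests heuristics, and Rundstr\"om~\cite{rundstrom} applies integer programming and the local ratio method. We know these theses only through their abstracts, so the comparison below is with~\cite{drake}.

Separating bins by corners also has a precedent. Tillmann and Kobbelt~\cite{tk} reduce 3-Partition to a different shape approximation problem using a path with $m$ equal sides and right-angle turns. Finally, when both curves are straight, (\ref{prob:cr}) is closely related to scheduling with forbidden start times, which Billaut and Sourd~\cite{bs} proved strongly NP-hard. Our proofs use none of these results.

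\subsection{Our Contributions and Outline}

Our observation is that the peaks in~\cite{drake} can be dropped. A corner stops a straight piece just as a peak does, but a corner has no length and so needs no cover. We therefore do not have to construct auxiliary pieces, place them, show that no other piece can do their job, or deduce that they stay out of the buckets. Each curve is given by a single formula, and all pieces are of one kind. The only outside result we need is the strong NP-completeness of 3-Partition, which is also the starting point of~\cite{drake}.

Section~\ref{sec:models} recalls the model. For completeness, Section~\ref{sec:dp} gives a brief proof of the other theorem of~\cite{drake}, the recursion for the problem without rearrangement. Section~\ref{sec:hardness}, which is independent of Section~\ref{sec:dp}, contains the new hardness proof and two variations on it.

\section{Computational Models}\label{sec:models}

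The definitions in this section are those of~\cite{drake}, except that we number the pieces from $1$. We write $[n]=\{1,\dots,n\}$.

\subsection{Curve Reshaping Problem}

An instance contains a \emph{deformed curve} $f:[0,s]\to\R$ and an \emph{ideal curve} $g:[0,t]\to\R$. They are the piecewise linear interpolations of their values on finite sets of rationals $P\subseteq[0,s]$ and $Q\subseteq[0,t]$, respectively. These sets are listed explicitly and contain the endpoints of the domains. The instance also specifies a number of cuts $k\ge1$, a penalty $\delta\ge0$, and an oracle for a cost function $c$ with values in $[0,\infty]$.

A solution chooses points $0=p_0<p_1<\dots<p_{k+1}=s$ of $P$. For $i\in[k+1]$, \emph{piece} $i$ is the graph of $f$ over $[p_{i-1},p_i]$. The solution clamps the two ends of this piece to the ideal curve at positions $\ell_i,r_i\in Q$. Let $I_i$ be the closed interval between $\ell_i$ and $r_i$, and let $|I_i|$ be its length. A \emph{gap} is the interval between two consecutive points of $Q$, and $\uncov(\ell,r)$ is the set of gaps contained in no $I_i$. The problem is
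\begin{equation}\tag{CR}\label{prob:cr}
\min_{p,\ell,r}\ \sum_{i=1}^{k+1}c([p_{i-1},p_i],\ell_i,r_i)+\delta\,|\uncov(\ell,r)|.
\end{equation}
The intervals $I_i$ may appear in any order and may overlap.

We call a cost function \emph{exact} if it charges $0$ for piece $i$ precisely when a translation and a rotation carry the piece onto the graph of $g$ over $I_i$, with its ends at the clamps. Nothing is assumed about its nonzero values. This is the class of cost functions in \cite[Theorem 5.2]{drake}.

\subsection{Without Rearrangement}

The problem \emph{without rearrangement} has the additional constraints
\[
\ell_1<r_1=\ell_2<r_2=\dots=\ell_{k+1}<r_{k+1}.
\]
We take these inequalities to be strict, as does the recursion of \cite[Theorem 3.1]{drake}.

\section{Dynamic Programming Algorithm}\label{sec:dp}

The argument in this section is standard, and we claim no novelty for it. Take $a<b$ in $P$, $d<e$ in $Q$, and an integer $h\ge0$. Let $\CR([a,b],[d,e],h)$ be the least cost of fitting $f|_{[a,b]}$ to $g|_{[d,e]}$ with exactly $h$ cuts, no rearrangement and no uncovered gap. A minimum over the empty set is $\infty$.

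\begin{theorem}[{\cite[Theorem 3.1]{drake}}]\label{thm:dp}
We have $\CR([a,b],[d,e],0)=c([a,b],d,e)$, and for $h\ge1$,
\[
\CR([a,b],[d,e],h)=\min_{p\in P\cap(a,b),\ q\in Q\cap(d,e)}\Big(c([a,p],d,q)+\CR([p,b],[q,e],h-1)\Big).
\]
\end{theorem}

\begin{proof}
Pair each cut with its clamp. A solution then becomes a sequence of $h+2$ points of $P\times Q$ that runs from $(a,d)$ to $(b,e)$ and increases strictly in both coordinates. For $h=0$ there is one such sequence. For $h\ge1$, deleting the first point maps the sequences with second point $(p,q)$ bijectively to those for $\CR([p,b],[q,e],h-1)$, and removes the term $c([a,p],d,q)$ from the cost. Now minimize over $(p,q)$.
\end{proof}

A solution with $\ell_1=d$ and $r_{k+1}=e$ leaves $|Q\setminus[d,e]|$ gaps uncovered. The optimal value is therefore the minimum of $\CR([0,s],[d,e],k)+\delta\,|Q\setminus[d,e]|$ over $d<e$ in $Q$. Tabulating the recursion with $b=s$ gives the following.

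\begin{corollary}
Without rearrangement, (\ref{prob:cr}) can be solved with $O(k|P|^2|Q|^3)$ arithmetic operations and oracle calls.
\end{corollary}

\section{Hardness in Model with Rearrangement}\label{sec:hardness}

An instance of 3-Partition consists of positive integers $m$, $B$ and $a_1,\dots,a_{3m}$ with $\sum_i a_i=mB$ and $B/4<a_i<B/2$. It is a Yes instance if $[3m]$ has a partition $A_1,\dots,A_m$ with $\sum_{i\in A_j}a_i=B$ for all $j$.

\begin{fact}[Garey and Johnson~\cite{gj}]\label{fact:3p}
3-Partition is NP-complete even when its numbers are written in unary.
\end{fact}

We cut a straight line into pieces of widths $a_1,\dots,a_{3m}$ and ask them to cover a triangle wave whose $m$ sides each have width $B$. Figure~\ref{fig:reduction} shows an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.11,every node/.style={font=\small}]
  \draw[very thick] (0,0)--(45,45);
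  \foreach \x in {0,4,9,13,18,24,29,36,40,45}{\fill (\x,\x) circle (0.65);}
  \foreach \x/\w in {2/4,6.5/5,11/4,15.5/5,21/6,26.5/5,32.5/7,38/4,42.5/5}
    {\node[above left] at (\x,\x) {$\w$};}
  \node at (22,-6) {deformed curve $f$};
  \begin{scope}[shift={(62,0)}]
    \draw[very thick] (0,0)--(15,15)--(30,0)--(45,15);
    \foreach \x/\y in {0/0,4/4,8/8,15/15,20/10,26/4,30/0,35/5,40/10,45/15}
      {\fill (\x,\y) circle (0.65);}
    \foreach \x/\y/\w in {2/2/4,6/6/4,11.5/11.5/7}{\node[above left] at (\x,\y) {$\w$};}
    \foreach \x/\y/\w in {17.5/12.5/5,23/7/6,28/2/4}{\node[above right] at (\x,\y) {$\w$};}
    \foreach \x/\y/\w in {32.5/2.5/5,37.5/7.5/5,42.5/12.5/5}{\node[below right] at (\x,\y) {$\w$};}
    \node at (22,-6) {ideal curve $g$};
  \end{scope}
\end{tikzpicture}
\caption{The reduction with $m=3$ and $B=15$. Pieces are labeled by their widths $a_i$. The dots on $g$ are the clamps of a solution of cost $0$.}\label{fig:reduction}
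\end{figure}

\begin{theorem}[{\cite[Theorem 5.2]{drake}}]\label{thm:hard}
For any choice of exact cost function and any $\delta>0$, the problem (\ref{prob:cr}) with rearrangement is strongly NP-hard. So is deciding whether its optimal value is $0$.
\end{theorem}

\begin{proof}
Given a 3-Partition instance in unary, define two curves on $[0,mB]$ by
\[
f(x)=x,\qquad g(x)=\min_{z\in\Z}|x-2Bz|,
\]
and set
\[
P=\{a_1+\dots+a_i: 0\le i\le 3m\},\qquad Q=\{0,1,\dots,mB\},\qquad k=3m-1.
\]
There are $O(mB)$ points, all with integer coordinates between $0$ and $mB$, so this instance can be written in unary in polynomial time. By Fact~\ref{fact:3p}, it suffices to show that its optimal value is $0$ exactly for Yes instances.

Since $k=|P|-2$, the cuts are forced, and piece $i$ is a straight segment of length $\sqrt2\,a_i$. For $j\in[m]$, call $[(j-1)B,jB]$ the $j$-th \emph{block}. The slope of $g$ is $+1$ on odd blocks and $-1$ on even blocks. Thus the graph of $g$ over an interval $I$ is straight exactly when $I$ lies in a block, and its length is then $\sqrt2\,|I|$. As $c$ is exact,
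\begin{equation}\label{eq:fit}
\text{piece $i$ costs $0$}\iff\text{$I_i$ lies in a block and $|I_i|=a_i$.}
\end{equation}

Suppose that $A_1,\dots,A_m$ solves the 3-Partition instance. Fill the $j$-th block from left to right with intervals $I_i=[\ell_i,r_i]$ of lengths $a_i$, for $i\in A_j$. Their endpoints are integers and so belong to $Q$. Every gap is covered, and every piece costs $0$ by~\eqref{eq:fit}.

Conversely, take a solution of cost $0$. By~\eqref{eq:fit} we can assign each $i$ to a block containing $I_i$. Let $A_j$ be the set of indices assigned to the $j$-th block. Since $\delta>0$, each gap of this block lies in some $I_i$, and then $i\in A_j$ because distinct blocks share no gap. Hence
\begin{equation}\label{eq:count}
B\ \le\ \sum_{i\in A_j}|I_i|\ \le\ \sum_{i\in A_j}a_i\qquad\text{for all }j\in[m].
\end{equation}
The $m$ right-hand sides add up to $mB$, so each of them equals $B$.
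\end{proof}

The solution built for a Yes instance has $\ell_i<r_i$ for all $i$, so the theorem holds whether or not pieces may be flipped. An approximation algorithm with a finite ratio must find a solution of cost $0$ whenever one exists. We therefore also recover the inapproximability result of~\cite{drake}.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm approximates (\ref{prob:cr}) within a finite factor, even one that depends on the instance.
\end{corollary}

\subsection{Two Variations}

The proof of Theorem~\ref{thm:hard} is complete, but small changes to it give a little more.

The experiments in \cite[Section 4.1]{drake} use the \emph{area cost} with a tolerance $\alpha\in[0,1]$. Let $\lambda$ be the Euclidean distance between the two clamp points on the ideal curve, divided by the distance between the ends of the piece. If $|\lambda-1|>\alpha$, the cost is $\infty$. Otherwise the piece is scaled by $\lambda$, its ends are moved onto the clamp points, and the cost is the area between the piece and the ideal curve. For $\alpha>0$ this cost is not exact, since a stretched piece can cost $0$.

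\begin{corollary}
For every fixed rational $\alpha\in[0,1]$, the conclusions of Theorem~\ref{thm:hard} hold for the area cost with tolerance $\alpha$.
\end{corollary}

\begin{proof}
Use the same instance, with $P$ and the domain of $f$ divided by $1+\alpha$. The denominators this introduces are bounded by a constant. A straight piece encloses area $0$ exactly when the graph of $g$ over $I_i$ coincides with its chord, that is, when $I_i$ lies in a block. In that case $\lambda=(1+\alpha)|I_i|/a_i$. So the implication from right to left in~\eqref{eq:fit} still holds, which settles Yes instances. In the other direction, a piece of cost $0$ has $I_i$ in a block and $|I_i|\le a_i$, which is all that~\eqref{eq:count} requires.
\end{proof}

If the clamp positions may be unevenly spaced, then even the corners can go. The missing positions play the role of the forbidden start times in~\cite{bs}.

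\begin{corollary}
Theorem~\ref{thm:hard} remains true when $f$ and $g$ are both the zero function on the same interval.
\end{corollary}

\begin{proof}
Take $f=g=0$ on $[0,mB]$ and keep $P$ and $k$. Delete from $Q$ every point whose distance to the nearest multiple of $B$ lies in $(0,B/4]$. Piece $i$ now costs $0$ exactly when $|I_i|=a_i$. If $I_i$ has a multiple of $B$ in its interior, then both of its ends are more than $B/4$ away from that multiple, so $|I_i|>B/2>a_i$. Thus~\eqref{eq:fit} still holds. In the solution built for a Yes instance, a clamp interior to a block is separated from each end of the block by at least one piece. Since every $a_i>B/4$, no such clamp was deleted. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}

Curve reshaping with rearrangement is already strongly NP-hard when a straight line is to be fitted to a triangle wave, and for this pair of curves the proof is a single comparison of lengths. The argument extends to the area cost used in the experiments of~\cite{drake}.

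As in the original reduction, the number of cuts grows with the instance. Unless $\mathrm{P}=\mathrm{NP}$ this cannot be avoided, because there are at most $|P|^k|Q|^{2k+2}$ solutions and for fixed $k$ they can all be tried.

\end{document}
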